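# Random-Edge on Klee-Minty Cubes: The Second-Order Term and the Limit Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of steps of the RANDOM-EDGE simplex algorithm on the $n$-dimensional Klee-Minty cube. For a random starting vertex, its expectation was known to be of order $n^2$. We show that it equals $n^2/(4v)-n\ln n/(2v)+O(n)$, where $v$ is an absolute constant, which we do not evaluate.

For the highest vertex the leading term is the same, but the second term is twice as large. Up to $O(n)$, the expectation for every other vertex of the upper facet lies between these two values.

We also prove a central limit theorem, uniformly over the starting vertices in the upper facet: the fluctuations are Gaussian and of order $n^{3/2}$.

## 1 Introduction

The simplex algorithm minimizes a linear function over a polytope by walking along decreasing edges. With the pivot rule RANDOM-EDGE, it chooses each edge uniformly among the decreasing edges at the current vertex. This rule can take superpolynomially many steps [6]. Here we analyze it on the classical test problem of Klee & Minty [12],

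$$\min u_n:\qquad 0\le u_1\le 1,\qquad \lambda u_{i-1}\le u_i\le 1-\lambda u_{i-1}\quad(2\le i\le n),$$

where $0<\lambda<1/2$. Rounding the coordinates identifies the vertices with the vectors $z\in\{0,1\}^n$. The lowest vertex is $\mathbf 0$, and the *upper facet* is given by $z_n=1$. If the last one of $z$ is in position $d$, then $z$ behaves like a vertex in the upper facet of the $d$-dimensional cube. So it suffices to consider the upper facet.

Let $N_n(z)$ be the number of steps from $z$, let $E_n(z)$ be its expectation, and let $E_n$ be the average of $E_n(z)$ over all $2^n$ vertices. The bound $E_n(z)\le\binom{n+1}2$ is due to Kelly [11]. Gärtner, Henk & Ziegler [8, Theorem 2] proved

$$E_n\ \ge\ \frac{n^2}{4(H_{n+1}-1)},$$

where $H_n$ is the $n$-th harmonic number, and asked for a bound of this kind for the highest vertex. Balogh & Pemantle [3] removed the logarithm. They studied the *front*, that is, the leftmost one, of an infinite bit-flipping chain. They bounded its lower and upper speeds by $1.646$ and $2.92$, and deduced $E_n=\Theta(n^2)$. They left open whether the speed exists. As Rote [13] has recently noted, the quadratic lower bound in the literature covers only a random starting vertex.

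Our main results give the expectation up to a linear error, and the limit distribution. For $1\le a\le n$ let

$$z^{(a)}:=(\underbrace{1,\dots,1}_{n-a},\underbrace{0,\dots,0}_{a-1},1).$$

Thus $z^{(n)}$ is the highest vertex, and $z^{(1)}$ is opposite to the lowest one.

**Theorem 1.** *There is a constant $v\ge1$ such that*

$$E_n=\frac{n^2}{4v}-\frac{n\ln n}{2v}+O(n).$$

*Every vertex $z$ of the upper facet satisfies*

$$\frac{n^2}{4v}-\frac{n\ln n}{v}-O(n)\ \le\ E_n(z)\ \le\ \frac{n^2}{4v}-\frac{n\ln n}{2v}+O(n).$$

*Both bounds are sharp, since for $1\le a\le n$*

$$E_n(z^{(a)})=\frac{n^2}{4v}-\frac{n(\ln n+\ln a)}{2v}+O(n).$$

*All implied constants are absolute.*

So, up to $O(n)$, the highest vertex is the *fastest* starting point in the upper facet. Kelly had conjectured that $z^{(1)}$ is the slowest vertex of the cube, which is false for $n=18$ [8]. By Theorem 1 it is true up to $O(n)$, and a random vertex is just as slow.

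**Theorem 2.** *There is a constant $\sigma>0$ such that, as $n\to\infty$,*

$$\mathbb P\Big(N_n(z)\le \frac{n^2}{4v}+r\,\sigma n^{3/2}\Big)\ \longrightarrow\ \frac1{\sqrt{2\pi}}\int_{-\infty}^re^{-u^2/2}\,du,$$

*uniformly in $r\in\mathbb R$ and in the vertex $z$ of the upper facet.*

The constant $v$ is the speed of the front, whose existence we obtain along the way. Antal, ben-Avraham, Ben-Naim & Krapivsky [1] studied the chain by simulation and a non-rigorous approximation. They found $v\approx1.76$, and predicted that among the first $k$ sites from the front the zeros outnumber the ones by about $\ln k$. This effect, proved in Sections 4 and 6, is responsible for the term $n\ln n/(2v)$.

Section 2 recalls the model. In Section 3 we show that every starting word quickly develops a positive density of ones. In Section 4 we compute the bias of a single site, by combining the duality behind [8, Lemma 4] with a sign-reversing involution. Section 5 shows that the front forgets its starting word. The plan of that section, to couple two chains on a growing window at the front, follows the work of Blondel [5] and of Ganguly, Lubetzky & Martinelli [7] on the East model. The theorems are proved in Section 6.

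## 2 The Combinatorial Model

We use the model of Avis & Chvátal [2] in the coordinates of [8, Section 3]. A vertex $z$ is encoded by the word $x$ with $x_i=z_n+z_{n-1}+\dots+z_{n+1-i} \pmod 2$. A step of RANDOM-EDGE picks a uniformly random position $i$ with $x_i=1$ and complements $x_i,\dots,x_n$. The walk ends at the zero word. The upper facet is $x_1=1$, and $z^{(a)}$ becomes the word with $a$ ones followed by $0101\ldots$.

**Continuous time.** As in [3], we work with nonzero infinite words $x_1x_2\ldots$, extending finite words by zeros. Every *site* $i$ carries an independent Poisson clock of rate 1. A ring of site $i$ is a *flip* if $x_i=1$, and then all $x_j$ with $j\ge i$ are complemented. Other rings have no effect. The sites of $[1,j]$ evolve independently of the clocks to their right, and $N_n$ is the total number of flips in $[1,n]$.

Put $x_0:=0$ and

$$y_i:=x_{i-1}+x_i \bmod 2,\qquad s_i:=(-1)^{x_i},\qquad R_j:=\#\{i\le j:x_i=1\},\qquad Y_j:=\#\{i\le j:y_i=1\}.$$

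Flips in $[1,j]$ occur at rate $R_j$, and $R_j\ge Y_j/2$. Let $\mathcal F_t$ be the past up to time $t$, and let $\mathcal G_i$ be generated by the clocks of $[1,i]$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. All bounds are uniform in the starting word. Real indices are rounded down. A quantity is *negligible in $K$* if it is $O(K^{-p})$ for every $p$.

A ring of site $i+1$ sets $y_{i+1}$ equal to $x_i$ and changes no other coordinate of $y$. Conditioning on the last such ring gives

$$\mathbb P(y_{i+1}(t)=1\mid\mathcal G_i)=e^{-t}y_{i+1}(0)+\int_0^te^{-(t-u)}x_i(u)\,du. \tag{1}$$

Each site stays silent during $[0,1]$ with probability $1/e>1/4$. Hence

$$Y_j(0)\ge M\quad\Longrightarrow\quad\mathbb P\big(\min_{u\le1}Y_j(u)<M/4\big)\le e^{-cM}. \tag{2}$$

**The front.** Let $F(t)$ be the position of the leftmost one, and $G(t):=F(t)-F(0)$. The sites to the left of the front never change, so we may always renumber to have $F(0)=1$. The front jumps when its own clock rings, hence at the times of a Poisson process of rate 1. These times and time 0 are called *arrivals*. The following fact is from [8, Lemma 6] and [3, Lemma 4].

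**Lemma 3.** *Given the past at an arrival, the next jump has length at least $\ell$ with probability $1/\ell$ if the leading run of ones has length at least $\ell$, and with probability $0$ otherwise.*

**Proof.** The front jumps by the current length of the leading run. Until then this run cannot grow, and every ring inside it cuts it at that site. So the jump has length at least $\ell$ exactly if the first $\ell$ sites from the front carry ones and the front is the first of them to ring. □

In particular all jumps are finite. The expected number of arrivals in $[0,t]$ is $1+t$, so

$$\mathbb E[G(t)\wedge\ell]\le(1+t)H_\ell,\qquad \mathbb P(G(t)\ge\ell)\le(1+t)H_\ell/\ell . \tag{3}$$

**Lemma 4.** *For every finite word $w$ that begins with a one there is $p>0$ such that, from any starting word, the word read from the front at time 1 begins with $w$ with probability at least $p$.*

**Proof.** Read the first $|w|+1$ sites from the front as a binary number. Flipping the last one among them lowers this number by 1. Thus the word $0w$ can be reached, and we are dealing with a finite Markov chain. □

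## 3 The density of ones

**Creating flips.** The first lemma says that a supply of ones triggers many flips to its right.

**Lemma 5.** *Let $q,m\ge1$ be integers and $R_j(0)\ge q$. With probability at least $1/2$ there are at least $m$ flips in $[1,j+8m^3q]$ by time $12/q$.*

**Proof.** Put $k=4m^2q$ and $j_l=j+2kl$. We run episodes $l=1,\dots,m$. In episode $l$ we first wait until $R_{j_l}\ge k$, and then wait for the next flip in $[1,j_l]$. If this flip hits one of the first $mq$ ones, we give up. Otherwise the episode ends with $R_{j_l}\ge mq$. The total probability of giving up is at most $m\cdot mq/k=1/4$.

A flip in $[1,j_{l-1}]$ complements the $2k$ sites of $(j_{l-1},j_l]$. Just before or just after it, they contain at least $k$ ones. So the first wait ends no later than the next such flip. Its mean is at most $1/q$ for $l=1$, and at most $1/(mq)$ for $l>1$. The second wait has mean at most $1/k$. The total duration therefore has mean at most $3/q$, and it exceeds $12/q$ with probability at most $1/4$. □

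**Lemma 6.** *If $0<\tau\le1$ and $Y_j(0)\ge M$, then*

$$\mathbb P\big(Y_{j+C\tau^{-3}M}(\tau)<2M\big)\le Ce^{-c\tau M}.$$

**Proof.** We may assume that $\tau M$ is large. Put $q=\lfloor M/8\rfloor$, $m=\lceil 80000/\tau\rceil$ and $j'=j+8m^3q$. The interval $[0,\tau]$ contains $\nu\ge\tau M/200$ disjoint slots of length $12/q$. Call a slot good if it starts with $R_j<q$ or contains at least $m$ flips in $[1,j']$. By Lemma 5, each slot is good with probability at least $1/2$, given the past. By (2) and Chernoff's bound, the number $Q$ of flips in $[1,j']$ up to time $\tau$ satisfies $Q\ge m\nu/4\ge100M$, except with probability $Ce^{-c\tau M}$.

Let $\Lambda=\int_0^\tau R_{j'}(u)\,du$. This is the compensator of $Q$, so $\mathbb E[2^Qe^{-\Lambda}]\le1$. Hence

$$\mathbb P(Q\ge100M,\ \Lambda\le50M)\le e^{-M}.$$

By (1) we have $\mathbb E[2^{-y_{i+1}(\tau)}\mid\mathcal G_i]\le\exp(-\frac1{2e}\int_0^\tau x_i)$. Conditioning successively on $\mathcal G_{j'},\dots,\mathcal G_1$ gives $\mathbb E[2^{-Y_{j'+1}(\tau)}e^{\Lambda/(2e)}]\le1$. Hence

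$$\mathbb P(\Lambda>50M,\ Y_{j'+1}(\tau)<2M)\le4^Me^{-25M/e}\le e^{-M}.\qquad\square$$

The freedom to choose $\tau$ lets us perform any number of doublings in one unit of time.

**Lemma 7.** *Let $M'\ge M\ge1$ and $Y_j(0)\ge M$.*

(a) *We have $\mathbb P(Y_{j+CM'}(1)<M')\le Ce^{-cM}$.*

(b) *For $t\ge1$, we have $Y_{j+CM't}\ge M/4$ throughout $[0,t]$, except with probability $Ce^{-cM}+Cte^{-cM'}$.*

**Proof.** Choose $L\ge1$ with $M'\le2^LM\le2M'$. For $0\le l<L$ let $\tau_l$ be proportional to $2^{-l/4}+2^{-(L-l)/4}$, with $\sum\tau_l=1$. The factor of proportionality is at least $c$. Apply Lemma 6 successively with the parameters $(\tau_l,2^lM)$. The index grows by at most $C\sum_l2^{3(L-l)/4}2^lM\le CM'$. The failure probabilities add up to at most $C\sum_l\exp(-c2^{3l/4}M)\le Ce^{-cM}$. This proves (a).

For (b), apply (a) once as stated, and then with $M'$ in place of $M$ in every further unit of time. Between integer times use (2). □

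**Proposition 8.** *There is $\delta\in(0,1)$ such that for all $t\ge0$ and $a\ge1$*

$$\mathbb P\Big(\min_{t\le u\le t+1}Y_{F(t)+a}(u)<\delta a\Big)\le C\big(e^{-ct}+e^{-c\sqrt a}\big).$$

**Proof.** Let $M=\lfloor c_1\min(t,\sqrt a)\rfloor$ with a small constant $c_1$. We may assume that $M$ is large. Fix $M_0$ so that the bound in Lemma 7(a) is at most $1/2$ for $M_0$. Use Lemma 4 with an alternating word of length $M_0$, and then Lemma 7(a). This shows that from any state we have $Y_{F+CM}\ge M$ two time units later, with probability at least $c$.

Make $M$ such trials during $[t-1-2M,\,t-1]$. One of them succeeds, except with probability $e^{-cM}$. After the first success, apply Lemma 7(a) with $M'=M$ in each unit of time up to $t-1$. Then apply it once with $M'=4\delta a$. Except with probability $Ce^{-cM}$ we obtain

$$Y_{F(t)+CM^2+4C\delta a}(t)\ge4\delta a .$$

For small $c_1$ and $\delta$ the index is at most $F(t)+a$, and (2) completes the proof. □

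Since $Y_j>0$ implies $F\le j$, we get in particular

$$\mathbb P\big(F(t+1)-F(t)>a\big)\le C\big(e^{-ct}+e^{-c\sqrt a}\big). \tag{4}$$

**Long jumps.** By (4), long jumps are confined to the beginning of the process. There we need their probability with the correct constant.

**Lemma 9.** *Suppose that the word begins with $k$ ones, and let $M=\lfloor\frac14\ln k\rfloor$. With probability $1-O(k^{-c})$ there are at least $M$ flips in $[1,k]$ by time $k^{-1/4}$, and the first $M$ of them lie to the right of $\sqrt k$ and increase $Y_k$.*

**Proof.** Call $i\le k$ a record if it rings before all sites to its left. These events are independent with probabilities $1/i$, and the first ring of a record is a flip. The expected number of records in $(\sqrt k,k]$ is $\frac12\ln k+O(1)$. So there are at least $M$ of them with probability $1-O(k^{-c})$. They all ring before the first ring in $[1,\sqrt k]$, which comes before time $k^{-1/4}$ except with negligible probability.

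Until that ring $R_k\ge\lfloor\sqrt k\rfloor$. Before each of the first $M$ flips $Y_k\le M$, and a flip at $i$ increases $Y_k$ unless $y_i=1$. So the probability of a decrease among these flips is $O(M^2/\sqrt k)$. □

**Proposition 10.** *There is $\gamma>0$ such that for all integers $\ell\ge1$*

$$\mathbb P\big(G(\ell^{1/10})\ge\ell\big)\le\frac1\ell+O(\ell^{-1-\gamma}).$$

**Proof.** Let $\ell$ be large and $t=\ell^{1/10}$. Except with negligible probability, there are at most $2t$ jumps up to time $t$. By Lemma 3, two of the first $2t$ jumps have length at least $\ell^{3/4}$ with probability $O(t^2\ell^{-3/2})=O(\ell^{-1.3})$. Outside these events, $G(t)\ge\ell$ requires a single jump of length at least $\ell':=\lfloor\ell-2\ell^{0.85}\rfloor$.

Call an arrival long if the leading run has length at least $\ell'$. By Lemma 3, it suffices to show that the expected number of long arrivals in $[0,t]$ is at most $1+O(\ell^{-c})$. This follows if, after a long arrival, another one occurs within time $t$ with probability $O(\ell^{-c})$.

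So suppose that the word begins with $\ell'$ ones, and let $k=\lceil\sqrt\ell\,\rceil$. By Lemma 9, with probability $1-O(\ell^{-c})$ we reach $Y_k\ge M=\lfloor\frac14\ln k\rfloor$ before the front moves. Now apply Lemma 7(b) with $M'=k$. With probability $1-O(\ell^{-c})$ we have $Y_{C\ell^{0.6}}\ge2$ for the next $t$ units of time. During this period the leading run is shorter than $C\ell^{0.6}<\ell'$. □

## 4 The bias of a single site

**The dual chain.** Fix a time $t$ and sites $1\le a<j$, and put $W=(a,j]$. We define a word $w(u)$ on $W$ backwards in time, starting with all ones at time $t$. When we pass a ring of a site $i\in W$ with $w_i=1$, we complement the coordinates of $w$ in $(a,i]$ and call this a *dual flip*.

The dual chain depends only on the clocks of $W$. It is a mirror image of our chain, started from all ones, with its front at $j$. This is the self-duality used in [8, Lemma 4].

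Let $\mathcal D\subset(0,t)$ be the set of times of dual flips. A ring of $i\in W$ replaces $y_i$ by $x_a+\sum_{a<l<i}y_l$. Hence, modulo 2, the sum $\sum_{i\in W}w_iy_i$ changes by $x_a(u)$ at a time $u\in\mathcal D$, and is constant otherwise. This gives

$$x_j(t)\equiv x_a(t)+\sum_{u\in\mathcal D}x_a(u)+\sum_{i\in W}w_i(0)y_i(0)\pmod2. \tag{5}$$

**Lemma 11.** *For $0<\rho\le1$ and $Q\ge1$,*

$$\big|\mathbb E[s_j(t);\,|\mathcal D|\ge Q]\big|\le\mathbb P\big(\min_{u\le t}R_a(u)<\rho j\big)+Ce^{-c\rho Q}.$$

**Proof.** Call $u\in\mathcal D$ isolated if its distance from all other points of $\mathcal D\cup\{0,t\}$ exceeds $2/j$. Continue the dual chain to negative times. It flips at rate at most $j$, so each of its waiting times exceeds $2/j$ with conditional probability at least $e^{-2}$. Group the first $Q$ waiting times into consecutive pairs. Chernoff's bound shows that, outside an event of probability $Ce^{-cQ}$, the condition $|\mathcal D|\ge Q$ implies that there are at least $cQ$ isolated points.

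Fix clocks on $W$ with at least $cQ$ isolated points. The intervals $I_u=(u-1/j,u+1/j)$ around these points are disjoint. Call $u$ *pivotal* if $[1,a]$ has exactly one ring during $I_u$, and this ring is a flip.

On the event that $u$ is the first pivotal point, reflect that ring in time about $u$. This map preserves the event and the measure. It leaves the state of $[1,a]$ unchanged outside $I_u$, and it changes $x_a(u)$. By (5) it changes the sign of $s_j(t)$. So only the event that no point is pivotal contributes to the expectation.

Given the past at the beginning of $I_u$, the point $u$ is pivotal with probability $(2R_a/j)e^{-2a/j}$. This is at least $2e^{-2}\rho$ if $R_a\ge\rho j$. Thus the probability that $R_a\ge\rho j$ throughout and no point is pivotal is at most $e^{-c\rho Q}$. □

We apply this first over short intervals of time.

**Lemma 12.** *There is $\gamma\in(0,1/10]$ with the following properties. If $F(0)=1$, $t\le j^{1/2}$ and $j^{-1/5}\le h\le1$, then*

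$$\mathbb E\big|\mathbb E[s_j(t+h)\mid\mathcal F_t]\big|\le C(e^{-ct}+j^{-\gamma}).$$

*If $F(0)=1$, $t+1\le j^{1/2}$ and $g$ is a measurable function with $|g|\le1$, then*

$$\Big\|\int_t^{t+1}g(u)s_j(u)\,du\Big\|_2\le C(e^{-ct}+j^{-\gamma/2}). \tag{6}$$

**Proof.** Let $j$ be large. Condition on $\mathcal F_t$, and apply Lemma 11 on $[t,t+h]$ with $a=\lfloor j/2\rfloor$, $\rho=\delta/8$ and $Q=\lfloor\frac14\ln(j-a)\rfloor$. Lemma 9, applied to the dual chain, gives $\mathbb P(|\mathcal D|<Q)=O(j^{-c})$. Also $e^{-c\rho Q}=O(j^{-c})$.

By (3), we have $F(t)\le j/4$ except with probability $O(j^{-1/2}\ln j)$. Proposition 8, with $j/4$ as its parameter, then gives $R_a\ge\rho j$ on $[t,t+1]$, except with probability $C(e^{-ct}+j^{-c})$. This proves the first claim.

For (6), expand the square. Pairs of times at distance less than $j^{-1/5}$ contribute at most $2j^{-1/5}$, and the first claim bounds the others. □

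From now on we fix $\gamma$ so that both Proposition 10 and Lemma 12 hold, and we put $\varepsilon:=\gamma/10$. Over longer intervals, the bias of a site can be found precisely. It is essentially the probability that this site rang more recently than all others between it and the front.

**Proposition 13.** *Let $K\ge1$, $T=K^\varepsilon$ and $t\ge T$. There is an $\mathcal F_t$-measurable random variable $\eta\ge0$ with $\mathbb E\eta=O(K^{-1-\varepsilon/2})$ such that*

$$\Big|\mathbb E[s_j(t+T)\mid\mathcal F_t]-\frac1{j-F(t)}\Big|\le\eta\qquad\text{whenever }K\le j-F(t)\le2K .$$

**Proof.** Let $K$ be large and $a=\lfloor K^{1-\varepsilon/2}\rfloor$. Let $\mathcal B$ be the event that $R_{F(t)-1+a}<\delta a/4$ at some time in $[t,t+T]$. By (4), the front advances by at most $a/2-1$ during this interval, except with negligible probability. Apply Proposition 8, with parameter $a/2$, to each unit of time. This shows that $\mathbb P(\mathcal B)$ is negligible in $K$.

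Condition on $\mathcal F_t$, and renumber the sites so that the front is at 1. Then $j$ becomes a site $k\in[K+1,2K+1]$. Consider the dual chain on $(a,k]$ during $[t,t+T]$, and let $\mathcal A=\{|\mathcal D|<T/2\}$. Lemma 11 with $\rho=\delta a/(12K)$ bounds the contribution of the complement of $\mathcal A$ by

$$\mathbb P(\mathcal B\mid\mathcal F_t)+C\exp(-cK^{\varepsilon/2}).$$

On $\mathcal A$, either the dual front has advanced by at least $k-a$, or it has jumped fewer than $T/2$ times. Proposition 10 therefore gives

$$\mathbb P(\mathcal A)\le\frac1{k-a}+O(K^{-1-\gamma})=\frac1k+O(K^{-1-\varepsilon/2}).$$

Let $\mathcal A_0$ be the event that $[1,k]$ rings during $[t,t+T]$, and that the last such ring is at site $k$. Its probability is $(1-e^{-kT})/k$. On $\mathcal A_0$ we have $s_k(t+T)=1$ and $|\mathcal D|=1$, so $\mathcal A_0\subseteq\mathcal A$. Thus $\mathcal A$ contributes $1/k+O(K^{-1-\varepsilon/2})$. We may take $\eta=\mathbb P(\mathcal B\mid\mathcal F_t)+CK^{-1-\varepsilon/2}$. □

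## 5 The motion of the front

**Coupling.** For large $K$ put $T=\lceil K^\varepsilon\rceil$ and $L=\lceil K^{3\varepsilon}\rceil$.

**Lemma 14.** *Suppose that two words agree on $[1,J]$, and that their common front $F$ satisfies $J-F+1\ge K/2$. The two chains can be coupled on $[0,T]$ so that they agree on $[1,J]$ throughout, and agree on $[1,J+L]$ at time $T$ with probability at least $3/4$.*

**Proof.** Consider either chain. For $i\ge J$, equation (1) gives

$$\beta_i:=\mathbb E\big[(-1)^{y_{i+1}(T)}\mid\mathcal G_i\big]=\pm e^{-T}+\int_0^Te^{-(T-u)}s_i(u)\,du .$$

Renumber the sites from the front and apply (6) to each unit of time. We obtain $\|\beta_i\|_2=O(K^{-\gamma/2})$.

Now replace the bits $y_{J+1}(T),\dots,y_{J+L}(T)$ by fair coins, one at a time. This shows that their conditional law given $\mathcal G_J$ has expected total variation distance at most $\sum_{i=J}^{J+L-1}\mathbb E|\beta_i|$ from the uniform law. The sum is $O(K^{3\varepsilon-\gamma/2})=o(1)$.

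Give both chains the same clocks on $[1,J]$. Given these clocks, couple the two vectors of $L$ bits optimally. Then complete each chain according to its conditional law. □

Let $\xi_m:=F(m)-F(m-1)$.

**Proposition 15.** *There is a function $\phi(m)$, negligible in $m$, such that for any two starting words the laws of $(\xi_{m+1},\xi_{m+2},\dots)$ differ by at most $\phi(m)$ in total variation.*

**Proof.** A *stage of size $K$* starts with two words that agree on the first $K$ sites from their fronts. We align the fronts, let $J$ be the last of these sites, and apply Lemma 14 up to $r=\lceil3K/L\rceil$ times. After each successful application we replace $J$ by $J+L$. The stage fails as soon as an application ends with the first front more than $K/2$ beyond its position at the start of the stage. It also fails if fewer than $r/2$ of the $r$ applications succeed.

If the stage does not fail, then the fronts have moved together throughout, and the words now agree on the first $2K$ sites from the front. Its duration is $t_K=rT=\Theta(K^{1-2\varepsilon})$. By (3) and Chernoff's bound, it fails with probability at most $CK^{-2\varepsilon}\ln K+e^{-cr}$, whatever the words are. Fix $K_0$ so large that these bounds, summed over $K=K_0,2K_0,4K_0,\dots$, give at most $1/2$.

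An *attempt* first runs the two chains independently for one unit of time. It fails if they do not then agree on $K_0$ sites from their fronts. Otherwise it runs stages of sizes $K_0,2K_0,\dots$ until one of them fails. After a failure we start a new attempt. Throughout, each chain has its correct law. By Lemma 4, every attempt lasts forever with probability at least $c$, given the past.

The stage of size $K>K_0$ occupies a fixed interval of time, measured from the start of the attempt. This interval begins after time $t_{K/2}$ and ends by time $O(K)$. Applying (4) to the first chain, we see that the attempt fails in this stage with probability at most

$$e^{-cr}+Ct_K\Big(e^{-ct_{K/2}}+e^{-c\sqrt{K/(2t_K)}}\Big),$$

which is negligible in $K$. So the time lost in an attempt, taken to be 0 if it lasts forever, has all conditional moments uniformly bounded. The number of attempts has a geometric tail. By Minkowski's inequality, the starting time of the final attempt has all moments uniformly bounded. From one unit of time later, the fronts have identical increments. □

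**The stationary increments.** By Proposition 15 and the Markov property, the law of $(\xi_{m+i})_{i\ge1}$ converges in total variation as $m\to\infty$, with error at most $\phi(m)$. The limit does not depend on the starting word. It is stationary, and we extend it to a sequence $(\xi_i^*)_{i\in\mathbb Z}$. By (4), $\xi_1^*$ has finite moments of all orders. Define

$$v:=\mathbb E\xi_1^*\ge1,\qquad\Delta(m):=\sum_{i=1}^m(\xi_i^*-v).$$

Let $\mathcal H_m$ be generated by the $\xi_i^*$ with $i\le m$. The Markov property also gives

$$|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|\le\phi(m)\mathbb P(A)$$

whenever $A\in\mathcal H_0$ and $A'$ depends only on the $\xi_i^*$ with $i>m$. In particular the sequence is ergodic. The covariance inequality for such sequences [4, §20, Lemma 1] yields

$$\|\mathbb E[\xi^*_{m+1}-v\mid\mathcal H_0]\|_2\le2\phi(m)^{1/2}\|\xi_1^*\|_2 .$$

So Gordin's decomposition [10] is available. The series $g_m=\sum_{i>m}\mathbb E[\xi_i^*-v\mid\mathcal H_m]$ converges in $L^2$. The variables $\zeta_m=\xi_m^*-v+g_m-g_{m-1}$ are stationary ergodic martingale differences, and

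$$\Delta(m)=\zeta_1+\dots+\zeta_m+g_0-g_m .$$

Put $\theta^2:=\mathbb E\zeta_1^2$. The partial sums of such differences converge, under diffusive scaling, to $\theta$ times a Brownian motion [4, Theorem 23.1]. Together with Doob's inequality this gives

$$\mathbb E\max_{m\le k}\Delta(m)^2=O(k),\qquad k^{-3/2}\sum_{m\le k}\Delta(m)\ \Longrightarrow\ \mathcal N(0,\theta^2/3). \tag{7}$$

We now use Goldstein's theorem [9]. It states that two random sequences can be coupled so that, for every $m$, the probability of a disagreement after index $m$ equals the total variation distance between the laws of their tails after $m$. Couple $\xi$ and $\xi^*$ in this way. Let $\mathcal T\ge1$ be minimal with $\xi_m=\xi_m^*$ for all $m>\mathcal T$, and put

$$S:=G(\mathcal T),\qquad Z:=\xi_1^*+\dots+\xi_{\mathcal T}^* .$$

Since $\mathbb P(\mathcal T>m)\le\phi(m)$ for $m\ge1$, the Cauchy-Schwarz inequality gives $\mathbb E\mathcal T+\mathbb EZ=O(1)$. Moreover,

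$$G(m)=vm+\Delta(m)+S-Z\qquad\text{for }m\ge\mathcal T . \tag{8}$$

In particular $G(t)/t\to v$ almost surely. The starting word enters mainly through the head start $S$, which satisfies

$$\mathbb P(G(1)\ge\ell)\ \le\ \mathbb P(S\ge\ell)\ \le\ \mathbb P\big(G(\ell^{1/10})\ge\ell\big)+O(\ell^{-2})\ \le\ \frac1\ell+O(\ell^{-1-\gamma}). \tag{9}$$

**Lemma 16.** *We have $\theta>0$.*

**Proof.** Otherwise $\Delta(m)=g_0-g_m$ is bounded in $L^2$. For all $m$ we have $|G(m)-vm|\le|\Delta(m)|+S+Z$. So by (9) there is $A>0$ such that

$$\mathbb P(|G(m)-vm|>A)\le1/10\qquad\text{for all $m$ and all starting words.}$$

Take an integer $b>3A/v$, and consider the first $k=\lceil e^b\rceil$ time intervals of length $b$. Call an interval idle if the front does not move during it. This has probability $e^{-b}$, independently of the past. Some interval is idle with probability at least $1-1/e$. The probability that some idle interval starts with $G(m)-vm>A$ is at most $ke^{-b}/10\le1/5$.

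Hence, with probability at least $2/5$, there is a first idle interval and it ends with $G(m)-vm<-2A$. By the Markov property at the end of this interval,

$$\mathbb P\big(G(kb)-vkb<-A\big)\ge\tfrac25\cdot\tfrac9{10},$$

a contradiction. □

## 6 Counting the steps

Let $F(0)=1$ and $n\ge2$. The number of sites of $[1,n]$ from the front onwards is $d(t):=(n-G(t))^+$. Among them, the zeros outnumber the ones by

$$B(t):=\sum_{F(t)\le j\le n}s_j(t)=\sum_{j\le n}s_j(t)-\big(G(t)\wedge n\big).$$

Thus $R_n=(d-B)/2$. Since $R_n$ is the rate of flips in $[1,n]$,

$$N_n=\frac12\int_0^\infty d(t)\,dt-\frac12\int_0^\infty B(t)\,dt+X,\qquad\mathbb EX=0,\quad\mathbb EX^2=\mathbb EN_n=O(n^2). \tag{10}$$

We treat the two integrals in turn. The front makes a Poisson number of jumps, so times $t\ge2n$ contribute $O(1)$ to either of them in $L^1$.

**The first integral.** Put $S_n:=S\wedge n$. By (9),

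$$0\le\mathbb ES_n\le\ln n+O(1),\qquad\mathbb ES_n^2=O(n). \tag{11}$$

**Lemma 17.** *Up to an error whose $L^1$ norm is $O(n)$,*

$$\int_0^\infty d(t)\,dt=\frac{n^2}{2v}-\frac{nS_n}v-\sum_{m\le n/v}\Delta(m).$$

**Proof.** Since $d$ is nonincreasing, we may replace the integral by $\sum_{m=0}^{2n}d(m)$. By (8), this differs by $O(n(\mathcal T+Z))$ from

$$\sum_{m=0}^{2n}(a_m-\Delta(m))^+,\qquad a_m:=n-S_n-vm .$$

Let $\hat\Delta=\max_{m\le2n}|\Delta(m)|$. The $m$-th term equals $a_m^+-\Delta(m)\mathbf 1\{a_m\ge0\}$ unless $|a_m|\le\hat\Delta$. There are at most $2\hat\Delta+1$ exceptional indices, and each causes an error of at most $\hat\Delta$. So the sum is

$$\frac{(n-S_n)^2}{2v}-\sum_{m\le(n-S_n)/v}\Delta(m)+O(n+\hat\Delta^2).$$

Extending the last sum to $m\le n/v$ costs at most $(S_n+1)\hat\Delta$. The total error is $O(n+n\mathcal T+nZ+S_n^2+\hat\Delta^2)$. Its expectation is $O(n)$ by (7) and (11). □

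**The second integral.**

**Lemma 18.** *We have $\displaystyle\int_0^\infty\mathbb EB(t)\,dt=\frac{n\ln n}v+O(n)$.*

**Proof.** Put $t_0=4n^\varepsilon$. For $1\le t\le t_0$, apply Lemma 12 with $h=1$ to the sites $j>t_0^2$, and use (3). This gives

$$|\mathbb EB(t)|\le t_0^2+C(ne^{-ct}+n^{1-\gamma})+(1+t)H_n .$$

Hence $[0,t_0]$ contributes $O(n)$ to the integral. It also contributes $O(n)$ to the integral of $\mathbb EH_{d(t)}$, where $H_0=0$. We claim that

$$\mathbb EB(t)=\mathbb EH_{d(t)}+O(1)\qquad\text{for }t\ge t_0. \tag{12}$$

Let $\psi_j=s_j(t)-1/(j-F(t)+1)$ for $j\ge F(t)$, and $\psi_j=0$ otherwise. Put $\Psi(b)=\sum_{j<b}\psi_j$, so that $\Psi(n+1)=B(t)-H_{d(t)}$. For $0\le l\le l^*:=\lceil\log_2n\rceil$ define

$$K_l=2^l,\qquad T_l=K_l^\varepsilon,\qquad F_l=F(t-T_l),\qquad b_l=\min(F_l+K_l,\ n+1).$$

Then $|\Psi(b_0)|\le2$ and $b_{l^*}=n+1$. It suffices to show that $\mathbb E[\Psi(b_{l+1})-\Psi(b_l)]=O(K_l^{-\varepsilon/2})$ for $l<l^*$.

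Let $V=(F(t)-F_{l+1})\wedge n$. We have $|b_{l+1}-b_l|\le K_l+V$. Since $t-T_{l+1}\ge2n^\varepsilon$, inequality (4) gives

$$\mathbb P(V>b)\le CT_{l+1}\Big(e^{-cn^\varepsilon}+e^{-c\sqrt{b/T_{l+1}}}\Big).$$

As $V\le n$ and $K_l<n$, it follows that $\mathbb E[K_l+V;\ V>K_l^{1/2}]$ is negligible in $K_l$.

If $V\le K_l^{1/2}$, then $b_l\le b_{l+1}$, and $\psi_j=s_j(t)-1/(j-F_l)+O(K_l^{-3/2})$ for $b_l\le j<b_{l+1}$. Therefore

$$\mathbb E[\Psi(b_{l+1})-\Psi(b_l)]=\mathbb E\sum_{b_l\le j<b_{l+1}}\Big(s_j(t)-\frac1{j-F_l}\Big)+O(K_l^{-1/2}).$$

The range of this sum is $\mathcal F_{t-T_l}$-measurable, and its members always satisfy $K_l\le j-F_l<2K_l$. Proposition 13, applied at time $t-T_l\ge T_l$, bounds the expectation by $O(K_l^{-\varepsilon/2})$. This proves (12).

It remains to integrate $\mathbb EH_{d(t)}$. Let $\tau_r$ be the first time with $G\ge r$. Lemma 17 and (11), with $r$ in place of $n$, give

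$$\sum_{i\le r}\mathbb E\tau_i=\frac{r^2}{2v}+O(r\ln r).$$

The sequence $\mathbb E\tau_i$ is nondecreasing. Comparing the sums at $r$ and $r\pm\lfloor\sqrt r\rfloor$ yields $\mathbb E\tau_r=r/v+O(\sqrt r\ln(r+1))$. Consequently

$$\int_0^\infty\mathbb EH_{d(t)}\,dt=\sum_{k=1}^n\frac{\mathbb E\tau_{n+1-k}}k=\frac{n\ln n}v+O(n).$$

We use (12) on $[t_0,2n]$, and note that times beyond $2n$ contribute $O(1)$ to this last integral as well. □

**Proof of Theorem 1.** Take expectations in (10). Lemmas 17 and 18 give, for every vertex $z$ of the upper facet,

$$E_n(z)=\frac{n^2}{4v}-\frac n{2v}\big(\ln n+\mathbb ES_n\big)+O(n). \tag{13}$$

The two-sided bound now follows from (11).

For the remaining statements we evaluate $\mathbb ES_n=\sum_{\ell\le n}\mathbb P(S\ge\ell)$. Suppose that $\ell$ is large and $Y_{\ell/2}(0)\ge\sqrt\ell$. Lemma 7(b) with $M=M'=\sqrt\ell$ gives $F(\ell^{1/10})\le\ell/2+C\ell^{0.6}\le\ell$, except with negligible probability. So (9) shows

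$$Y_{\ell/2}(0)\ge\sqrt\ell\quad\Longrightarrow\quad\mathbb P(S\ge\ell)=O(\ell^{-2}). \tag{14}$$

Consider the vertex $z^{(a)}$. For $\ell\le a$, site 1 may be the first of $[1,\ell]$ to ring, and do so before time 1. Hence $\mathbb P(G(1)\ge\ell)\ge(1-e^{-\ell})/\ell$. For $4a\le\ell\le n$ we have $Y_{\ell/2}(0)\ge\ell/4$. Thus (9) and (14) give $\mathbb ES_n=\ln a+O(1)$, as required.

For a random vertex of the upper facet, $y_2,\dots,y_n$ are independent fair bits. So the hypothesis of (14) fails with probability negligible in $\ell$, and the average of $\mathbb ES_n$ is $O(1)$. Finally, a random vertex of the whole cube is, with probability $2^{-i-1}$, a random vertex of the upper facet of the $(n-i)$-dimensional cube. Replacing $n$ by $n-i$ changes the main terms by $O(ni)$. Summing over $i$ gives the formula for $E_n$. ∎

**Proof of Theorem 2.** We first show that the second integral in (10) is small. Let $T=\lceil n^\varepsilon\rceil$. We claim that from every starting word

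$$\Big\|\int_0^TB(t)\,dt\Big\|_2=O(n). \tag{15}$$

After renumbering, which can only decrease the number of sites, we may assume $F(0)=1$. The sites $j\le T^2$ contribute at most $T^3$. By (6), every other site contributes at most $C(1+Tj^{-\gamma/2})$. By (3), the term $G\wedge n$ contributes at most $T\sqrt{n(1+T)H_n}$. Since $\varepsilon=\gamma/10$, these bounds add up to $O(n)$.

Let $f(x)$ be the expectation of $\int_0^\infty B\,dt$ for the starting word $x$. Lemma 18, after renumbering, gives $|f|=O(n\ln n)$. The sequence

$$\int_0^{lT}B(t)\,dt+f(x(lT)),\qquad l=0,1,2,\dots,$$

is a martingale with limit $\int_0^\infty B\,dt$. By (15), its increments have conditional second moments $O(n^2\ln^2n)$. They vanish once the front has passed $n$, which takes expected time at most $n$. Therefore

$$\Big\|\int_0^\infty B(t)\,dt\Big\|_2=O\big(n\ln n\,\sqrt{n/T}\big)=o(n^{3/2}).$$

Combine this with (10), (11) and Lemma 17. Up to an error that is $o(n^{3/2})$ in $L^1$, uniformly in the starting vertex,

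$$N_n(z)=\frac{n^2}{4v}-\frac12\sum_{m\le n/v}\Delta(m).$$

The law of the right-hand side does not depend on $z$. By (7), the theorem holds with $\sigma^2=\theta^2/(12v^3)$, and this is positive by Lemma 16. Uniformity in $r$ follows because the normal distribution function is continuous. ∎

## 7 Related Questions

The constants $v$ and $\sigma$ are defined through the stationary sequence $\xi^*$, and we know no closed form for either. We also do not know whether the error term for $E_n$ in Theorem 1 is asymptotic to a constant multiple of $n$. Finally, Theorem 1 does not identify the slowest starting vertex exactly. The computations in [8] suggest that the answer depends on the parity of $n$.
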